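# Factorizations, Sweeping, Source Transfer and Layer Potentials as Double Sweep Schwarz Methods: A Short Proof, and a Correction for Polarized Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gander and Zhang identified several Helmholtz preconditioners on sequential domain decompositions with double sweep optimized Schwarz methods. They also showed that one double sweep is exact when the left transmission conditions are transparent. Their proofs treat each method separately, usually once for the differential equation and once for the matrix.

We give one short proof for both levels, based on a single identity for the subdomain solve. We keep their assumptions: the subdomain problems are well posed, and the single layer method uses matching absorbing layers. Block LU factorizations, sweeping, source transfer, single layer potentials and exactness after one double sweep are obtained at full strength.

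Their statement on polarized traces is false in general, as a $3\times3$ example shows. We prove that this method is the Jacobi variant of the double sweep, and we give a necessary and sufficient condition for the two variants to agree.

## 1. Introduction

Many preconditioners for the Helmholtz equation cut the domain into a sequence of slices and traverse it once in each direction. Examples are the analytic incomplete LU factorization (AILU) [6], the sweeping preconditioners [5], source transfer [4], the single layer potential method [14] and polarized traces [16]. Gander and Zhang [7] related them all to the double sweep optimized Schwarz method (DOSM) of [10, 11]. Their main result is spread over nine theorems and two corollaries [7, §§6.1, 7, 8]. The purpose of this paper is to prove it simply, in the following form. Theorems 2–7 are the precise statements.

**Main theorem.** *Consider a sequential decomposition with well-posed subdomain problems. Part (ii) concerns matrices, and the other parts hold at both the PDE and the matrix level. In (ii)–(v), DOSM starts from zero.*

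1. *(i) If the exact exterior Dirichlet-to-Neumann (DtN) operators exist and are used on the left interfaces, then DOSM is exact after one double sweep, for any initial guess and any right transmission conditions.*
2. *(ii) A block LU solve with exact or approximate interface Schur complements is DOSM with Dirichlet conditions on the right interfaces.*
3. *(iii) Source transfer is an overlapping DOSM that omits the source in the right overlaps in the forward sweep, and uses Dirichlet conditions on the right in the backward sweep.*
4. *(iv) If the absorbing operators match across each interface, the single layer method is DOSM. At the PDE level its backward sweep uses shifted interfaces. At the matrix level its forward sweep omits the source on the right interfaces.*
5. *(v) Polarized traces is the Jacobi variant of DOSM. It equals DOSM if and only if the reflection terms (13) vanish, which they do for exact DtN operators on the right interfaces.*

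Part (v) differs from [7, §8.3], where equality with DOSM is asserted without (13). Example 8 refutes that assertion at both levels. We use no result of [7], and we do not discuss its separate results on substructuring and on arbitrary decompositions.

Our basic identity is the familiar lifting of boundary data. Special cases underlie the analysis of restricted and harmonic extension Schwarz methods [13, 8] and of source transfer [3, 7]. The analogy between smooth and discontinuous cutoffs was noted in [15, 9], and we take the variational double layer potential from Barton [1]. The continuation of local solutions behind (i) goes back to [10, 12] and also appears in [7, 2]. The factor two and the finite difference elimination in Section 6.2 are computed as in [7]. The closest later work is by Bouziani, Nataf and Tournier [2], who compare Jacobi and Gauss–Seidel double sweeps on the interface system.

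The simplification comes from writing the transmission conditions in terms of one-sided fluxes. The two levels then become one problem, and the lifting identity holds for arbitrary continuations, even those with a kink on an interface. This removes the truncation lemmas, the block inverse formulas, the adjoint DtN operator and the separate matrix proofs of [7].

## 2. The underlying idea

Suppose a subdomain receives a wave $w$ from its left neighbor and nothing from the right. Continue $w$ into the subdomain by any function $z$ that vanishes from the right interface on. The subdomain solution is then
$$z+G(f-Az),$$
where $A$ is the operator of the problem and $G$ solves with homogeneous transmission conditions. The result does not depend on the continuation.

A smooth continuation leaves a residual in the volume, which gives source transfer. An abrupt one leaves a single and a double layer, which gives polarized traces. If $w$ itself satisfies a homogeneous condition on the interface, its Dirichlet trace can be eliminated. A Dirichlet condition then gives block LU, and a matching Robin condition gives the single layer method. We now make this precise.

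## 3. Notation

### 3.1. Domain decomposition

We solve $Au=f$ on a domain divided by finitely many disjoint *cuts*, ordered from left to right. We write $(a,b)$, $[a,b)$, $[a,b]$ for the part between two cuts, without or with the cuts themselves, and $\pm\infty$ for the two ends. The value of $v$ on a cut $c$ is $v_c$, and $\delta_c g$ is the source $g$ placed on $c$. The restriction $f|_I$ is extended by zero.

*Matrix level.* A cut $c$ is a set of unknowns such that $A$ does not couple those on its left, $v_<$, with those on its right, $v_>$. Fields and sources are arbitrary vectors. The one-sided fluxes are
$$\partial_c^-v:=A_{c,<}v_<+\tfrac12A_{cc}v_c,\qquad \partial_c^+v:=\tfrac12A_{cc}v_c+A_{c,>}v_> .$$
Another splitting of $A_{cc}$ only shifts the operators $P^\pm$ in (2) below.

*PDE level.* Here $A:V\to V'$ is the weak form of $-\nabla^T(\alpha\nabla u)-\omega^2u/\kappa$ on its energy space, with Dirichlet, Robin or Ventcel boundary conditions. The cuts are Lipschitz surfaces. A *source* is an element of $V'$ that, near each cut, consists of square integrable volume and boundary densities and a surface term $\delta_cf_c$. A *field* is a function $v$ of finite energy such that $Av$ is a source. Green's formula then defines the outward conormal derivatives $\partial_c^-v$ of the part left of $c$, and $\partial_c^+v$ of the part right of $c$. Dirichlet data are zero, as in [7, §8]. For Theorem 2 this is no restriction, since its proof uses only errors.

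At both levels, fields on the two sides of $c$ with the same value on $c$ glue to a field, and
$$(Av)_c=\partial_c^-v+\partial_c^+v. \tag{1}$$
For matrices this is the block row of $c$. For the PDE it is the additivity of the integrals in the weak form.

The subdomains are $\Omega_j=[a_j,b_j]$, $j=1,\dots,J$, with $a_1=-\infty$, $b_J=\infty$ and $a_j<a_{j+1}\le b_j<b_{j+1}$. They are non-overlapping if $a_{j+1}=b_j$ for all $j<J$. We write $a,b$ for $a_j,b_j$ when $j$ is clear, and drop terms that refer to a missing neighbor.

### 3.2. Transmission conditions

Given a source $f$ and fields $w^-$, $w^+$ on the left and right neighbors, the problem on $\Omega_j$ is
$$
\begin{aligned}
Av&=f\quad\text{in }(a,b),\\
Q_j^-(\partial_a^+v+\partial_a^-w^--f_a)+P_j^-(v-w^-)_a&=0,\\
Q_j^+(\partial_b^-v+\partial_b^+w^+-f_b)+P_j^+(v-w^+)_b&=0,
\end{aligned}\tag{2}
$$
with linear interface operators $Q_j^\pm$, $P_j^\pm$. These are the generalized Robin conditions of [7, §5.2] at both levels. A Dirichlet condition is $Q=0$, $P=I$. For a perfectly matched layer (PML), $Q=I$ and $P$ is the DtN operator of the layer. If $Q=I$, the interface blocks of the subdomain matrix are
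$$S_j^-=\tfrac12A_{aa}+P_j^-,\qquad S_j^+=\tfrac12A_{bb}+P_j^+ .$$

We assume throughout that (2) is well posed. By linearity, its solution has the form
$$v=G_jf+H_j^-w^-+H_j^+w^+ .$$
If $Q_j^-=I$, the neighbor enters (2) in the same way as $f_a$, so that
$$H_j^-w=G_j\,\delta_a\big(P_j^-w_a-\partial_a^-w\big). \tag{3}$$
Every such formula has a *mirror image*, obtained by exchanging left and right.

**Lemma 1.** *For every source $f$ and every field $z$ defined on $\Omega_j$ and the adjacent layers,*
$$G_jf+H_j^-z+H_j^+z=z+G_j(f-Az)\quad\text{on }\Omega_j. \tag{4}$$

*Proof.* By (1), $z$ solves (2) with the source $Az$ and $w^\pm=z$. Hence $z=G_jAz+H_j^-z+H_j^+z$. Add $G_j(f-Az)$ to both sides. ∎

## 4. Optimized Schwarz methods

**Algorithm 1 (DOSM).** Given the $u_j^0$, compute
$$
\begin{aligned}
u_j^{1/2}&=G_jf+H_j^-u_{j-1}^{1/2}+H_j^+u_{j+1}^{0},&& j=1,\dots,J-1,\\
u_j^{1}&=G_jf+H_j^-u_{j-1}^{1/2}+H_j^+u_{j+1}^{1},&& j=J,\dots,1.
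\end{aligned}
$$

The right transmission operators may differ between the two sweeps. We set $u_J^{1/2}:=u_J^1$.

Suppose that for each trace $d$ there is exactly one field $y$ with $Ay=0$ in $(-\infty,a_j)$ and $y_{a_j}=d$. The left exterior DtN operator is then $\mathrm{DtN}_j\,d:=\partial_{a_j}^-y$. For matrices, $\mathrm{DtN}_j=\frac12A_{aa}-A_{a,<}A_{<,<}^{-1}A_{<,a}$.

**Theorem 2.** *Let $Au=f$, and let $Q_j^-=I$ and $P_j^-=\mathrm{DtN}_j$ for $j\ge2$. Then $u_j^1=u$ on $\Omega_j$ for all $j$, whatever the initial guess.*

*Proof.* By (4) with $z=u$, the errors $e_j=u_j-u$ obey Algorithm 1 with $f=0$. We claim that each $e_j^{1/2}$ extends to a solution of $Ae=0$ in $(-\infty,b_j)$. For $j=1$ there is nothing to extend.

Suppose the claim holds for $w=e_{j-1}^{1/2}$. Since $a_j\le b_{j-1}$, the definition of $\mathrm{DtN}_j$ gives
$$P_j^-w_a-\partial_a^-w=0. \tag{5}$$
The left condition for $e_j^{1/2}$ therefore reads $\partial_a^+e_j^{1/2}+\partial_a^-y=0$, where $y$ is the exterior solution with the same value on $a$. By (1), $y$ is the required extension.

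Thus (5) holds for all $j\ge2$. By (3), the backward sweep reduces to $e_J^1=0$ and $e_j^1=H_j^+e_{j+1}^1$, so all $e_j^1$ vanish. ∎

From now on DOSM is used as a preconditioner, that is, $u_j^0=0$.

## 5. Block LU, AILU and sweeping preconditioners

Take a non-overlapping decomposition at the matrix level. With respect to the blocks $[a_j,b_j)$, the matrix $A$ is block tridiagonal, with diagonal blocks $D_j$, subdiagonal blocks $L_j$ and superdiagonal blocks $U_j$. Only the rows of $L_j$ and the columns of $U_j$ that belong to $a_{j+1}$ can be nonzero.

Let $T_1=D_1$. For $j\ge2$, let $T_j$ be $D_j$ with $A_{aa}$ replaced by some matrix $S_j^-$. The exact factorization,
$$T_j=D_j-L_{j-1}T_{j-1}^{-1}U_{j-1}, \tag{6}$$
has this form. So do AILU and the sweeping preconditioners. There each block is a single grid line, and $T_j$ is a second-order, PML or $\mathcal H$-matrix approximation of (6).

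**Algorithm 2 (block LU solve).** Solve $T_jx_j=f_j-L_{j-1}x_{j-1}$ for $j=1,\dots,J$. Then solve $T_jy_j=T_jx_j-U_jy_{j+1}$ for $j=J,\dots,1$.

**Theorem 3.** *Let the $T_j$ be invertible. Let DOSM use $Q_j^-=I$, $P_j^-=S_j^--\frac12A_{aa}$, and Dirichlet conditions on the right. Then $x_j=u_j^{1/2}$ and $y_j=u_j^1$ on $[a_j,b_j)$. If (6) holds, then $P_j^-=\mathrm{DtN}_j$.*

*Proof.* With each matrix acting on its own block, (2) says that $v_b=w_b^+$ and
$$T_jv=f_j-L_{j-1}w^--U_jw^++\delta_a(S_j^--A_{aa})w_a^- .$$
In both sweeps $w^-=u_{j-1}^{1/2}$, which vanishes on $a$ by its Dirichlet condition. The last term drops out, and what remains is Algorithm 2.

Now assume (6). Block elimination shows that $Aw=0$ in $(-\infty,a_j)$ has a unique solution for given $w_a$. Its last block is $-T_{j-1}^{-1}U_{j-1}w$. By (6), $A_{a,<}w_<=(S_j^--A_{aa})w_a$, that is, $\partial_a^-w=P_j^-w_a$. ∎

## 6. Methods based on equivalent sources

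In this section $Q_j^\pm=I$ unless stated otherwise. The $P_j^\pm$ may come from PMLs, but they need not. At the matrix level we assume, as in [7], that $A$ does not couple two different cuts directly.

### 6.1. Source transfer

Let $c_1<\dots<c_J$ be cuts, let $c_0=-\infty$ and $c_{J+1}=\infty$, and take $\Omega_j=[c_{j-1},c_{j+1}]$. A hat marks the solution operators with a Dirichlet condition on the right.

**Algorithm 3 (source transfer).** Set $z_1=0$ and $\tilde f_1=f|_{(c_0,c_1]}$. For $j=1,\dots,J-1$, compute $v_j=G_j\tilde f_j$ and choose a field $z_{j+1}$ on $[c_j,c_{j+1}]$ with
$$z_{j+1}=v_j,\quad \partial^+z_{j+1}=\partial^+v_j\ \text{ on }c_j,\qquad z_{j+1}=0,\quad \partial^-z_{j+1}=0\ \text{ on }c_{j+1}. \tag{7}$$
Extend it by zero to the right, and set $\tilde f_{j+1}=(f-Az_{j+1})|_{(c_j,c_{j+1}]}$. Then, for $j=J,\dots,1$, compute
$$\tilde u_j=\hat G_j\big(\tilde f_j+f|_{(c_j,c_{j+1})}\big)+\hat H_j^+\tilde u_{j+1}.$$
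Output $\tilde u_j$ on $[c_j,c_{j+1}]$, and $\tilde u_1$ to the left of $c_1$.

In [7, §8.1], $z_{j+1}$ is $v_j$ multiplied by a cutoff function or matrix. The conditions imposed there on the cutoff give (7).

**Theorem 4.** *Let DOSM use the source $f|_{[c_{j-1},c_j]}$ on $\Omega_j$ in the forward sweep, and Dirichlet conditions on the right in the backward sweep. Then $u_j^{1/2}=z_j+v_j$ for $j<J$, and $u_j^1=z_j+\tilde u_j$ for all $j$. In particular, $\tilde u_j=u_j^1$ wherever $\tilde u_j$ is output.*

*Proof.* Let $j\ge2$, and suppose the first identity holds for $j-1$. Then $u_{j-1}^{1/2}=v_{j-1}$ on $[c_{j-1},c_j]$. Continue $z_j$ to the left by $u_{j-1}^{1/2}$. By (7) and (1),
$$Az_j=Au_{j-1}^{1/2}=f\ \text{ on }c_{j-1},\qquad Az_j=0\ \text{ on }[c_j,\infty).$$
Hence $f|_{[c_{j-1},c_j]}-Az_j=\tilde f_j$ on $\Omega_j$. For $j=1$ this holds by definition. Applying (4) with $z=z_j$ in each sweep gives
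$$u_j^{1/2}=z_j+G_j\tilde f_j\quad(j<J),\qquad u_j^1=z_j+\hat G_j\big(\tilde f_j+f|_{(c_j,c_{j+1})}\big)+\hat H_j^+u_{j+1}^1 .$$
The first formula completes the induction. In the second, $\hat H_j^+$ reads only the value on $c_{j+1}$, where $z_{j+1}=0$. Downward induction then gives $u_j^1=z_j+\tilde u_j$. ∎

### 6.2. Single layer potentials

The decomposition is now non-overlapping. The backward sweep runs on subdomains $\Omega_j'=[a_j',b_j']$, whose operators carry a prime. At the matrix level the primes change nothing. At the PDE level each interface is moved slightly to the right.

**Algorithm 4 (single layer potentials).** For $j=1,\dots,J$, compute
$$v_j=G_j\big(f|_{[a,b)}-2\delta_a\partial_a^-v_{j-1}\big).$$
Let $v=v_j$ on $[a_j,b_j)$, and set $r=f-Av$ and $y_J=0$. For $j=J-1,\dots,1$, compute
$$y_j=G_j'\big(r|_{(a',b']}-2\delta_{b'}\partial_{b'}^+y_{j+1}\big).$$
Output $v+y_j$ on $(a_j',b_j']$.

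This is both the PDE algorithm and the matrix Form 2 of [7, §8.2]. At the PDE level $v$ may jump inside $\Omega_j'$, so that $r$ contains a dipole layer. The equation $Ay_j=r$ then has its usual meaning: $v+y_j$ has no jump, and $A(v+y_j)=f$.

**Theorem 5.** *Assume $P_j^-=P_{j-1}^+$ on every interface of both decompositions. Let DOSM omit the surface term $f_{b_j}$ in the forward sweep, and perform the backward sweep on the $\Omega_j'$. On a shifted left interface, let it take its data from $u_j^{1/2}$, the forward iterate defined there. Then $v_j=u_j^{1/2}$ on $\Omega_j$, and $v+y_j=u_j^1$ on $\Omega_j'$.*

For a PDE with a volume source, $f_{b_j}=0$ and nothing is omitted.

*Proof.* The right condition for $w=v_{j-1}$ is $\partial_a^-w+P_{j-1}^+w_a=0$, where $a=a_j$. Hence $P_j^-w_a-\partial_a^-w=-2\partial_a^-w$. By (3) and the mirror image of this argument,
$$v_j=G_j\big(f|_{[a,b)}\big)+H_j^-v_{j-1},\qquad y_j=G_j'\big(r|_{(a',b']}\big)+H_j'^{+}y_{j+1}. \tag{8}$$
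The first formula is the forward sweep.

Next, $v+y_j$ solves the equation with source $f$ in $(a',b')$. On $b'$, add the identity $\partial^-v+\partial^+v=f-r$ to the right condition for $y_j$. This gives the right condition for $v+y_j$ with neighbor $v+y_{j+1}$. On $a'$ we have $(\partial^++P_j'^{-})y_j=0$, so $v+y_j$ has the same Robin trace there as $v_j$. This is the left condition of the backward sweep, because $v_j$ satisfies it: by (8) if $a'=a$, and by (1) otherwise. ∎

At the matrix level, [7, §8.2] states this result in terms of two other implementations. The first is DOSM in its *harmonic extension form*. It starts from $U=0$ and performs
$$U\leftarrow U+G_j\big((f-AU)|_{I}\big), \tag{9}$$
with each correction extended by zero. Here $I=[a_j,b_j)$ for $j=1,\dots,J$, and then $I=(a_j,b_j]$ for $j=J-1,\dots,1$.

The second is the *finite difference form* of Algorithm 4, called Form 1 in [7]. Let $\ell$ be the grid line to the left of $a$, and suppose that $A_{a,<}x_<=-x_\ell$ for all $x$. With $w=v_{j-1}$ and an auxiliary unknown $\xi$, the left condition for $x=v_j$ is replaced by
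$$\Sigma_j\xi+A_{\ell a}x_a=w_\ell+A_{\ell a}w_a,\qquad -\xi+A_{aa}x_a+A_{a,>}x_>=f_a+w_\ell-w_a. \tag{10}$$
On $b$ one uses the mirror image of (10) with zero right-hand sides. The backward solves are mirrored, with source $r$. The corresponding DOSM has $S_j^-:=A_{aa}+\Sigma_j^{-1}A_{\ell a}$, and $S_j^+$ is defined by the mirror formula. The matching assumption for this form is that $\Sigma_j$ is invertible and equals $S_{j-1}^+$, together with the mirror condition.

**Theorem 6.** *At the matrix level, Algorithm 4 and its finite difference form, each under its matching assumption, satisfy the conclusion of Theorem 5 and have the same output as (9).*

*Proof.* Eliminating $\xi$ from (10) gives
$$\partial_a^+x+P_j^-x_a=f_a+(P_j^-w_a-\partial_a^-w)+(\Sigma_j^{-1}w_\ell-w_a).$$
The last bracket vanishes, because the right condition for $w$ is $S_{j-1}^+w_a=w_\ell$. With the mirror argument, this form also satisfies (8), which is all that the rest of the proof of Theorem 5 used.

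Suppose that before forward step $j$ of (9), $U$ equals $v_{j-1}$ on $\Omega_{j-1}$ and vanishes further right. Then $(AU)_b=0$ and $H_j^+U=0$. By (4) with $z=U$, and by (8), the step overwrites $U$ on $\Omega_j$ with $v_j$. So $U=v$ after $J$ steps. The mirror argument, applied to $U-v$ and the source $r$, ends with $U-v=y_j$ on $(a_j,b_j]$. ∎

### 6.3. Polarized traces

The decomposition is again non-overlapping, and both sweeps use the same operators. Let $A_j$ be the part of $A$ that belongs to $\Omega_j$. It is the weak form integrated over $\Omega_j$, or the diagonal block with $A_{aa}$ and $A_{bb}$ halved. Then $G_j$ is the inverse of
$$z\mapsto A_jz+\delta_aP_j^-z_a+\delta_bP_j^+z_b. \tag{11}$$
The single and double layer potentials on $a$ are
$$\mathcal S_j^-n:=G_j\delta_an,\qquad \mathcal D_j^-d:=G_jA_jz-z,$$
where $z$ is any function of finite energy with $z_a=d$ and $z_b=0$. Their mirror images are $\mathcal S_j^+$ and $\mathcal D_j^+$.

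These are the potentials of [7, §8.3]. For matrices, take $z=0$ off $a$. Away from $a$, $\mathcal D_j^-$ is then $G_j$ times the block column of $A_j$ belonging to $a$, which is the formula used there. For the PDE, the definition of the conormal derivative of the kernel $G_j(x,\cdot)$ gives
$$\int_a d\;\mathbf n^T\alpha^T\nabla G_j(x,\cdot)=(G_jA_jz-z)(x).$$
The right-hand side is the standard meaning of this integral for nonsmooth coefficients [1, (4.5)].

**Algorithm 5 (polarized traces).** Set $p_1=G_1f$ and $q_J=G_Jf$, and compute
$$
\begin{aligned}
p_j&=G_jf-\mathcal S_j^-\partial_a^-p_{j-1}-\mathcal D_j^-(p_{j-1})_a,&& j=2,\dots,J,\\
q_j&=G_jf-\mathcal S_j^+\partial_b^+q_{j+1}-\mathcal D_j^+(q_{j+1})_b,&& j=J-1,\dots,1.
\end{aligned}
$$
The subdomain solutions are $v_j=p_j+q_j-G_jf$.

The implementation in [7] stores only the two traces of $p_{j-1}$ and of $q_{j+1}$ that appear here.

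**Theorem 7.** *Algorithm 5 satisfies*
$$p_j=u_j^{1/2},\qquad q_j=G_jf+H_j^+q_{j+1},\qquad v_j=G_jf+H_j^-p_{j-1}+H_j^+q_{j+1}. \tag{12}$$
*It is thus the Jacobi variant of DOSM, in which the two sweeps run independently. We have $v_j=u_j^1$ on $\Omega_j$ for all $j$ if and only if*
$$H_j^+H_{j+1}^-u_j^{1/2}=0,\qquad j=1,\dots,J-1. \tag{13}$$
*In that case $q_j=u_j^1-u_j^{1/2}+G_jf$. Condition (13) holds if the $P_j^+$ are the exact right exterior DtN operators.*

*Proof.* Apply $G_j$ to (11) with $z_a=d$ and $z_b=0$. This gives $z=G_jA_jz+\mathcal S_j^-P_j^-d$, that is,
$$\mathcal D_j^-=-\mathcal S_j^-P_j^- .$$
By (3), the recursion for $p_j$ becomes $p_j=G_jf+H_j^-p_{j-1}$. Together with its mirror image, this proves (12).

In particular, $v_J=u_J^1$ and $v_{j+1}=q_{j+1}+H_{j+1}^-p_j$. Subtracting (12) from the backward sweep of DOSM gives
$$u_j^1-v_j=H_j^+(u_{j+1}^1-v_{j+1})+H_j^+H_{j+1}^-p_j .$$
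This proves the criterion (13). The formula for $q_j$ then restates the definition of $v_j$.

Finally, let the right conditions be exact. As in the proof of Theorem 2, $H_{j+1}^-p_j$ extends to a solution of $Ay=0$ in $(b_j,\infty)$. The mirror images of (5) and (3) give (13). ∎

**Example 8.** Condition (13) can fail. Let $A=\mathrm{tridiag}(-1,2,-1)$ be of order three, with the middle unknown as the only cut. Let $f=(1,0,0)^T$ and $P_1^+=P_2^-=P\in\mathbb C$, with $m:=2P+1\ne0$. Since $G_2f=0$, we find
$$v_1=u_1^{1/2}=\frac1m\begin{pmatrix}P+1\\1\end{pmatrix},\qquad u_2^1=\frac{2P}{m^2}\begin{pmatrix}2\\1\end{pmatrix},\qquad u_1^1-v_1=\frac{2P(2P-1)}{m^3}\begin{pmatrix}1\\2\end{pmatrix}.$$
The two methods differ in the interior of $\Omega_1$, unless $P=0$ or $P$ has the exact value $\frac12$.

At the PDE level, take $-u''-k^2u=f$ on $(-1,1)$ with $k>0$, the outgoing condition at $-1$, and $u(1)=0$. Cut at $0$, and use the ideal PML $P=-\mathrm ik$ on both sides. Choose $f$ supported in $(-1,0)$ such that $G_1f=e^{\mathrm ikx}$ near $0$. Again $G_2f=0$, so $v_1=G_1f$. By Theorem 2, however, DOSM returns the exact solution, which on $\Omega_1$ is $G_1f-e^{2\mathrm ik}e^{-\mathrm ikx}$. The same computation holds on a rectangle with Neumann conditions on the top and bottom.

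**Remark 9.** The proofs in [7, §8.3] treat the backward sweep by analogy with the forward one, and this loses the term in (13). The remark following the PDE theorem there already describes the Jacobi variant. The trace formulas stated there are the traces of the identities for $p_j$ and $q_j$ in Theorem 7. Those for $q_j$ need (13), and also the convention $u_J^{1/2}=u_J^1$ in place of $u_J^{1/2}=0$.

## 7. Conclusions

Written with one-sided fluxes, the continuous and the discrete subdomain problems are the same problem (2). The preconditioners considered here evaluate the contribution $H_j^-w$ of a neighbor in different ways. Block LU and the single layer method use its flux alone, source transfer uses a continuation, and polarized traces uses both traces. On a sequential decomposition with well-posed subproblems, their identification with Schwarz methods follows from (3) and (4), with a matching assumption for the single layer method. The same calculation shows that polarized traces, as formulated in [7], omits exactly the reflections (13) that DOSM passes from its forward to its backward sweep.
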